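\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\av}{\Phi_n^{\rm av}}
\newcommand{\hp}{\Phi_n^{\rm hp}}

\begin{document}
\title{\bf\Large Sharp Regret Rates for Individualized Decision Rules\\ with Conditional Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional demographic parity (CDP) asks that an individualized decision rule treat all sensitive groups at nearly equal rates within each level of a legitimate variable. For two groups and finitely many levels, Cui, Su, Zeng and Zhao (2026) derived the optimal rule and gave a bound on value loss that contains the largest Lagrange multiplier and need not vanish. We determine the sharp regret relative to the optimal fair rule, allowing both the sensitive attribute and the legitimate variable to have continuous components and a growing number of categories. The rates are explicit in the sample size, the fairness tolerance and the multipliers. They differ according to whether parity is required on average over the training data or with high probability, and each requirement has a critical tolerance below which consistent learning is impossible. Our estimator adapts to the unknown multipliers. The lower bounds are not only minimax: they hold at every regular distribution at which the constraint binds.
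\end{abstract}

\noindent{\it Keywords:} Individualized decision rules; Conditional demographic parity; Continuous attributes; Instance optimality; Minimax regret.

\section{Introduction}

An individualized decision rule (IDR) assigns a treatment on the basis of a person's characteristics and is judged by the mean outcome it produces \citep{qian,athey}. When the treatment is a loan or a public benefit, the rule may also have to satisfy conditional demographic parity (CDP). Among people with the same value of a legitimate variable $L$, treatment rates may then differ by at most $\epsilon$ across values of a sensitive attribute $S$.

\citet{cui} studied this problem for binary $S$ and categorical $L$. Their Theorem 1 shows, under a continuity assumption, that the optimal rule shifts the treatment effect by an amount proportional to a multiplier $\omega_l^*$. Their Theorem 2 bounds the value loss of a plug-in rule, relative to the unconstrained optimum, by estimation errors plus a multiple of $\max_l|\omega_l^*|$. Their Theorem 3 bounds its disparity by $\epsilon+O_p(n^{-\beta/\{3(d+2\beta)\}})$, for $\beta$-smooth regressions in dimension $d$ and margin exponent one. These results do not say how closely the optimal \emph{fair} rule can be approached. They also do not cover continuous variables such as income or age, and the authors list categorical and continuous sensitive attributes as an open direction.

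Much is known in fair classification with finitely many groups. Group-specific thresholds are optimal \citep{corbett,xian}, and ranks yield exact parity on average over the training sample \citep{chzhen}. \citet{zeng} found minimax rates for a Lagrangian excess risk under a two-sided margin condition. \citet{hou} enforced parity with high probability and obtained nearly minimax rates that depend on the multiplier. For a fixed number of groups and strata, our results are policy-learning counterparts of these.

Less is known when the conditioning variable is rich. \citet{ghassemi} proposed regularizers for CDP with many discrete levels. The closest work is \citet{lince}, who studied fair regression given one continuous variable. Under a Lipschitz condition they obtained, by binning, high-probability bounds of order $(\log n/n)^{1/3}$, together with a lower bound of order $n^{-1/3}$ for estimating the fair regressor. The underlying difficulty is that no two observations share a value of $L$. It also arises in conditional conformal prediction \citep{barber}, where nearest neighbors are one remedy \citep{bugni}.

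To describe our results, suppose that $(S,L)$ has $q$ continuous coordinates and that $N$ is the sample size per joint category. Suppose that the covariate distribution is $\gamma$-smooth in the continuous coordinates. Let $\Omega(l)$ be the size of the multiplier in stratum $l$, which is $|\omega_l^*|$ for binary $S$. We make four contributions.
\begin{itemize}
\item[(i)] {\it General Attributes:} We give the optimal rule for categorical or continuous $S$ and $L$, with no continuity assumption. It requires only scalar root-finding in each stratum.

\item[(ii)] {\it Parity on Average:} Apart from the cost of estimating the treatment effect, the optimal regret in a stratum where the constraint binds has order
\[
N^{-\frac{2\gamma}{2\gamma+q}}+\Omega(l)^{\frac{q}{\gamma+q}}N^{-\frac{\gamma}{\gamma+q}}+\min\Big\{1,\frac{1}{N\epsilon^{q/\gamma}}\Big\}.
\]
This holds for every $\gamma>0$ and every tolerance. One procedure attains it without knowing $\Omega$.

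\item[(iii)] {\it Parity with High Probability:} Let $\kappa_n=(\log n/N)^{\gamma/(2\gamma+q)}$. If all constraints must hold simultaneously with probability $1-1/n$, the order becomes $\kappa_n\{\Omega(l)+\kappa_n\}$ when $\epsilon\ge C\kappa_n$. It is a constant when $\epsilon\le c\kappa_n$.

\item[(iv)] {\it Lower Bounds at Each Distribution:} Every fair procedure pays these costs at every regular distribution, even if it knows the treatment effect. The minimax rates follow, with no logarithmic gap.
\end{itemize}

Section 2 sets up the problem, Section 3 derives the optimal rule, and Section 4 constructs the estimator. Section 5 states the upper and lower bounds, and Section 6 discusses their limits. All proofs are in the Supplementary Material that follows.

\section{Preliminaries}

\subsection{Individualized Decision Rules}

We observe $n$ independent copies of $(X,S,L,A,R)$, where $X\in\mathbb R^p$, $A\in\{-1,1\}$ is the treatment and $R$ is the outcome. The sensitive attribute and the legitimate variable take values in
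\[
\mathcal S=\{1,\dots,J\}\times[0,1]^{q_S},\qquad \mathcal L=\{1,\dots,K\}\times[0,1]^{q_L},
\]
where $\mathcal S$ has more than one point. Put $q=q_S+q_L$, $d=p+q$ and $N=n/(JK)$. The setting of \citet{cui} is $J=2$, $q=0$.

Write $V=(S,L)$ and $Z=(X,V)$. A point $v=(s,l)$ consists of one of $JK$ categories and a continuous part $u\in[0,1]^q$. Let $P_v$ be the law of $X$ given $V=v$, with expectation $E_v$. Under $P_v$, functions of $Z$ are evaluated at $(X,v)$. Let $\mu$ be the uniform probability on $\mathcal S$, and let $f$ be the density of $V$ with respect to the uniform probability on $\mathcal S\times\mathcal L$. Then $\pi(s|l)=f(s,l)/\int f(s',l)\mu(ds')$ is the density of $S$ given $L=l$. Integrals against $\mu$ are always over $s$, with $l$ fixed.

We assume consistency and no unmeasured confounding. Define
\[
m_a(z)=E(R\mid Z=z,A=a),\qquad \delta_R=m_1-m_{-1},\qquad \tau(x,s,l)=\pi(s|l)\,\delta_R(x,s,l).
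\]
An IDR is a measurable function $\D$ with values in $[0,1]$, giving the probability of treatment $1$. Its value is
\[
\mathcal V(\D)=E\,m_{-1}(Z)+E\{\delta_R(Z)\D(Z)\}=E\,m_{-1}(Z)+E\int E_{s,L}(\tau\D)\,\mu(ds).
\]

\subsection{Fairness in Individualized Decision Rules}

Let $r_v(\D)=E_v\D$ be the treatment rate at $v$, and let $G_{s,s',l}(\D)=r_{s,l}(\D)-r_{s',l}(\D)$. Fix $\epsilon\in[0,1]$.

\begin{definition}
A rule $\D$ satisfies $\epsilon$-CDP if $|G_{s,s',l}(\D)|\le\epsilon$ for all $s,s',l$.
\end{definition}

A procedure $\wh\D$ maps the data, and possibly a random seed, to a rule. There are two natural ways to impose the constraint on it.

\begin{definition}
Let $\mathcal G$ be a class of distributions. A procedure is \emph{fair on average} if $|E_PG_{s,s',l}(\wh\D)|\le\epsilon$ for all $s,s',l$ and all $P\in\mathcal G$. It is \emph{fair with high probability} if, under every $P\in\mathcal G$, the rule $\wh\D$ satisfies $\epsilon$-CDP with probability at least $1-1/n$.
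\end{definition}

The first notion follows \citet{chzhen} and concerns a new applicant's overall chance of treatment. The second follows \citet{hou} and concerns the rule actually deployed.

\section{Methodology}

\subsection{The Optimal Rule for General Attributes}

Suppose that $|\tau|\le B$. Define the upper quantile function
\[
Q_v(y)=\inf\{t\in[-B,B]:P_v(\tau>t)\le y\}\quad(y\ge0),\qquad Q_v(y)=B\quad(y<0).
\]
To fill its jumps, put $Q_v^\theta(y)=\theta Q_v(y-)+(1-\theta)Q_v(y)$ for $\theta\in[0,1]$. A rule satisfies $\epsilon$-CDP exactly when its rates in each stratum lie in some band $[a,a+\epsilon]$. The best band is located by
\[
\Gamma_l(a,\theta)=\int\med\{0,\,Q_v^\theta(a),\,Q_v^\theta(a+\epsilon)\}\,d\mu ,
\]
where $\med$ is the median of three numbers. Let $a_l=\inf\{a:\Gamma_l(a,0)\le0\}$, and let $\theta_l$ be the smallest zero of $\Gamma_l(a_l,\cdot)$. Define
\begin{equation}\label{opt}
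t_v=\med\{0,Q_v^{\theta_l}(a_l),Q_v^{\theta_l}(a_l+\epsilon)\},\qquad
r_v^*=\begin{cases}a_l+\epsilon,&t_v>0,\\ \max\{a_l,P_v(\tau>0)\},&t_v=0,\\ a_l,&t_v<0.\end{cases}
\end{equation}
Since $\int t_v\,d\mu=0$, we may set $\Omega(l)=\int(t_v)_+\,d\mu=\int(t_v)_-\,d\mu$. When $\Omega(l)>0$, let $\nu_\pm$ be the probability measures on $\mathcal S$ with densities $(t_v)_\pm/\Omega(l)$.

\subsection{Trade-off between Parity and Value}

\begin{theorem}\label{t1}
The quantities in \eqref{opt} are well defined. There is a rule $\D^*$ with rates $r_v^*$ that equals $1$ where $\tau>t_v$ and $0$ where $\tau<t_v$, and it satisfies $\epsilon$-CDP. Put $g=\tau-t_v$ and $\Lambda_v(\D)=E_v(|g|\,|\D-\D^*|)$. For every rule $\D$,
\begin{equation}\label{id}
\Reg_l(\D):=\int E_v\{\tau(\D^*-\D)\}\,d\mu=\int\Lambda_v(\D)\,d\mu+\Omega(l)\iint\{\epsilon-G_{s,s',l}(\D)\}\,\nu_+(ds)\,\nu_-(ds'),
\end{equation}
where the last term is zero if $\Omega(l)=0$. Hence $\D^*$ maximizes $\mathcal V$ subject to $\epsilon$-CDP.
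\end{theorem}

For binary $S$ the two values of $t_v$ are $\pm2\omega_l^*$, and we recover the form of the rule in Theorem 1 of \citet{cui}. Identity \eqref{id} extends the decomposition used by \citet{zeng} for two groups. It shows that unused tolerance costs $\Omega(l)$ per unit.

We measure performance by the regret $\Reg(\D)=\mathcal V(\D^*)-\mathcal V(\D)$, which is the mean of $\Reg_L(\D)$ over $L$. By \eqref{id}, the unconstrained optimum exceeds $\mathcal V(\D^*)$ by at most $(1-\epsilon)E\,\Omega(L)$.

\section{Estimation Procedure}

A function $\phi$ on a unit cube belongs to $\mathcal H^\gamma(M)$ if, for each $u_0$, some polynomial of degree less than $\gamma$ differs from $\phi(u)$ by at most $M\|u-u_0\|_\infty^\gamma$ for all $u$. The procedure takes as input the smoothness $(\gamma,M)$ of $P_v$ in $u$. When $q=0$ we set $\gamma=1$. Write
\[
\rho_n=N^{-\gamma/(2\gamma+q)},\qquad \kappa_n=(\log n/N)^{\gamma/(2\gamma+q)}.
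\]

We first arrange the observations into interpolation blocks. Let $D$ be the dimension of the space of polynomials of degree less than $\gamma$ in $q$ variables. Choose $D$ points of $(0,1)^q$ at which interpolation in this space is unique. By continuity, they have disjoint cubic neighborhoods $O_1,\dots,O_D$ with the following property. For any nodes $u_i\in O_i$, the Lagrange weights $w_i(u)$ exist and satisfy $\sum_i|w_i(u)|\le W$ on $[0,1]^q$, for a constant $W\ge1$.

Given $h\in\{1,1/2,1/3,\dots\}$, divide $[0,1]^q$ into cubes of side $h$. For a target $v$, place scaled copies of $O_1,\dots,O_D$ in the cube that contains $u$. Among observations in the category of $v$, block $j$ consists of the $j$th observation $(X_{ji},V_{ji})$ falling in the $i$th copy, $i=1,\dots,D$. Let $k\ge0$ be the number of complete blocks. Let $w_{ji}$ be the Lagrange weights of block $j$ at $u$, and put $b(h)=WMh^\gamma$. When $q=0$, each observation in the category is a block with weight one, and we put $W=1$ and $b(h)=0$.

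Split the sample into three folds, each of size at least $\lfloor n/3\rfloor$.
\begin{itemize}
\item Step 1: From fold 1, compute any estimator $\wh\tau$ of $\tau$ with $|\wh\tau|\le B$. Neural networks may be used here.

\item Step 2: Form blocks from fold 2 with $h_0=1/\lceil N^{1/(2\gamma+q)}\rceil$, and compute
\begin{equation}\label{cdf}
\wh F_v(t)=k^{-1}\sum_{j\le k}\sum_{i\le D}w_{ji}\,I\{\wh\tau(X_{ji},v)\le t\},
\end{equation}
with $\wh F_v(t)=I(t\ge0)$ if $k=0$. Turn it into the distribution function $\min\{1,\sup_{t'\le t}\wh F_v(t')\}$, whose upper quantile function is $\wh Q_v$. Apply Section 3.1 to these distributions to obtain $\wh t_v$, $\wh r_v$ and $\wh\Omega(l)$.

\item Step 3: In each stratum choose a bandwidth $h$ and a safety margin $\lambda\in[0,\epsilon]$.

\emph{Version A.} Let $h$ minimize $\wh\Omega(l)h^\gamma+h^{2\gamma}+(Nh^q)^{-1}$ subject to $2b(h)\le\epsilon$, and let $\lambda=2b(h)$. If $q=0$, take $h=1$ and $\lambda=0$. If $q\ge1$ and $\epsilon=0$, treat nobody.

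\emph{Version B.} Let $h=1/\lceil(N/\log n)^{1/(2\gamma+q)}\rceil$ and $\lambda=C_1\kappa_n$, for a sufficiently large constant $C_1$. If $\epsilon<C_1\kappa_n$, treat nobody.

Set $\wt r_v=\wh r_v-(\lambda/\epsilon)(\wh r_v-\int\wh r_v\,d\mu)$, with $0/0=0$. These target rates differ by at most $\epsilon-\lambda$ within a stratum, and $|\wt r_v-\wh r_v|\le\lambda$.

\item Step 4: Form blocks from fold 3 with bandwidth $h$. For a new individual $(x,v)$, draw independent uniform variables $\zeta,\zeta'$ on $[0,1]$ and compute
\[
Y_j=\sum_{i\le D}w_{ji}\big[I\{\wh\tau(X_{ji},v)>\wh\tau(x,v)\}+\zeta I\{\wh\tau(X_{ji},v)=\wh\tau(x,v)\}\big]\in[-W,W].
\]
Let $\psi(y)$ be $1/2+y/(4W)$ truncated to $[0,1]$. Toss independent coins $I_j$ with success probabilities $\psi(Y_j)$, and treat if
\[
I_1+\dots+I_k+\zeta'\le c_k(\wt r_v).
\]
Here $c_k(r)\in[0,k+1]$ is the $r$-quantile of the known continuous law of ${\rm Bin}\{k,\psi(U)\}+\zeta'$, with $U$ uniform. Let $\wh\D(x,v)$ be the resulting probability of treatment given the data.

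\item Step 5 (Version B with $q\ge1$ only): Divide each category of $\mathcal S$ and of $\mathcal L$ into cubes of side $n^{-\lceil1/\gamma\rceil}$, and draw one uniform representative in each cube. Apply Step 4 after replacing $s$ and $l$ by their representatives.
\end{itemize}

The coins are needed because the weights can be negative when $\gamma>1$, so the usual exchangeability argument for ranks is unavailable. The law of a coin is determined by its mean. The count in Step 4 is therefore pivotal up to the interpolation bias, however few blocks there are. Replacing a bounded variable by a coin is a familiar device; see, for example, \citet{agrawal}.

\section{Theoretical Results}

We use the following conditions, with constants $0<c_0\le1\le B$ and $M>0$.
\begin{enumerate}
\item[(C1)] $f\ge c_0$ and $|\tau|\le B$.
\item[(C2)] For each category and each Borel set $\mathcal X_0$, the map $u\mapsto P_v(\mathcal X_0)$ belongs to $\mathcal H^\gamma(M)$.
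\item[(C3)] $P_v(g\in\mathcal I)\ge c_0|\mathcal I|$ for all $v$ and all intervals $\mathcal I\subset[-c_0,c_0]$.
\item[(C4)] $P_v(|g|\le y)\le By$ for all $v$ and all $y>0$.
\item[(C5)] Each $P_v$ has a density on $[0,1]^p$ with values in $[c_0,B]$. For both treatments, $P(A=a\mid Z)\ge c_0$ and $E(R^4\mid Z,A=a)\le B^4$. In each category, $m_{\pm1}\in\mathcal H^\beta(B)$ as functions of $(x,u)$, where $\beta\ge1$, and $f\in\mathcal H^\gamma(B)$ with $f\le B$.
\item[(C6)] Condition (C2) holds with $M/2$ in place of $M$, and $|t_{s,l}|\le B\,\Omega(l)$ for all $s,l$.
\end{enumerate}
Fairness is always required over the class $\mathcal G$ of laws satisfying (C1) and (C2), so it does not rest on a correct outcome model. Condition (C2) is void when $q=0$. Conditions (C3) and (C4) hold if the density of $\tau$ is bounded above and below near the optimal threshold. Condition (C5) collects standard requirements for nonparametric regression. Condition (C6) is used only for lower bounds, and its second part is automatic if $q_S=0$ and $J\le B$.

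Throughout, $N\ge\log n$ and $n\ge n_0$. The constants $c,C,c_1,C_1,n_0$ depend only on $p,q,\beta,\gamma,M,c_0,B$. In particular, they do not depend on $J$, $K$ or $\epsilon$. With $0^0=1$, define
\[
\av(\omega)=\rho_n^2+\omega^{\frac q{\gamma+q}}N^{-\frac\gamma{\gamma+q}}+\min\{1,N^{-1}\epsilon^{-q/\gamma}\},\qquad \hp(\omega)=\kappa_n(\omega+\kappa_n).
\]
The error of Step 1 enters through $e=|\wh\tau-\tau|$ and $\Delta_v=E_v\{e\,I(|g|\le2e)\}$.

\begin{theorem}\label{t2}
Suppose that (C1)--(C3) hold. For any $\wh\tau$ and every $l$, Version A satisfies
\[
E\Reg_l(\wh\D)\le C\Big\{E\!\int\Delta_v\,d\mu+\av(\Omega(l))\Big\}.
\]
If $\epsilon\ge C_1\kappa_n$, Steps 1--4 of Version B satisfy the same bound with $\hp$ in place of $\av$. If $q=0$, then under (C1) alone Version A satisfies $E\Reg_l(\wh\D)\le C\{E\int E_ve\,d\mu+N^{-1/2}\}$.
\end{theorem}

The last statement applies under the assumptions of \citet{cui}. It shows that the estimated rule approaches the optimal fair value whenever $\wh\tau$ is consistent in mean.

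\begin{theorem}\label{t3}
For any $\wh\tau$, Version A is fair on average and Version B is fair with high probability. Moreover, for each $P\in\mathcal G$, each $s,s',l$ and each $\alpha\in(0,1/2)$, the rule of Steps 1--4 satisfies, with probability at least $1-\alpha$,
\[
|G_{s,s',l}(\wh\D)|\le\epsilon-\lambda+C\Big\{b(h)+\sqrt{\log(1/\alpha)/(Nh^q)}\Big\}.
\]
\end{theorem}

When $q=0$, the excess disparity of Version A is thus $O_p(N^{-1/2})$ whatever the dimension and smoothness of the regressions, and there is none on average. Our main result shows that the bounds of Theorem \ref{t2} cannot be improved at any regular distribution where the constraint binds.

\begin{theorem}\label{t4}
Let $P$ satisfy (C1)--(C5).
\begin{itemize}
\item[(a)] With the estimator $\wh\tau$ of Supplementary E, Version A satisfies
\[
E_P\Reg(\wh\D)\le C\big\{N^{-2\beta/(2\beta+d)}+E\,\av(\Omega(L))\big\}.
\]
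If $\epsilon\ge C_1\kappa_n$, Version B satisfies the same bound with $\hp$.
\item[(b)] Suppose also that (C6) holds. Every procedure that is fair on average satisfies
\[
E_P\Reg(\wh\D)\ge c\,E\big[\av(\Omega(L))\,I\{\Omega(L)>0\}\big].
\]
Every procedure that is fair with high probability satisfies the same bound with $\hp$. If $\epsilon\le c_1\kappa_n$, it also satisfies $E_P\Reg(\wh\D)\ge c\,P\{\Omega(L)>0\}$.
\end{itemize}
\end{theorem}

The proof of part (b) changes only the law of $X$ given $V$, so knowing $\delta_R$ and $f$ would not help. It also applies when $P_v$ does not depend on $v$ at all. A procedure that guarantees fairness at smoothness $\gamma$ therefore cannot benefit from greater smoothness of the actual distribution.

Let $\mathcal P(\varpi)$ be the class of laws that satisfy (C1)--(C5) and $\sup_l\Omega(l)\le\varpi$.

\begin{theorem}\label{t5}
Let $\epsilon\in[0,1/2]$ and $\varpi\in(0,1]$. Suppose that $c_0$ is small enough and $B$ large enough, in terms of $\beta$ and $d$. Then
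\[
\inf_{\wh\D\ \text{fair on average}}\ \sup_{P\in\mathcal P(\varpi)}E_P\Reg(\wh\D)\asymp N^{-2\beta/(2\beta+d)}+\av(\varpi).
\]
Over procedures that are fair with high probability, the minimax regret has order $N^{-2\beta/(2\beta+d)}+\hp(\varpi)$ if $\epsilon\ge C_1\kappa_n$, and order one if $\epsilon\le c_1\kappa_n$.
\end{theorem}

For categorical variables $\av\asymp JK/n$, so parity on average does not change the regret rate, even at $\epsilon=0$. For $q\ge1$, uniformly consistent learning under parity on average is possible if and only if $N\to\infty$ and $N\epsilon^{q/\gamma}\to\infty$.

As an example, take one continuous variable, $\gamma=1$, $\varpi=1$ and fixed $J,K$. Parity on average costs $n^{-1/2}+\min\{1,(n\epsilon)^{-1}\}$. Parity with high probability costs $(\log n/n)^{1/3}$ and requires a tolerance of at least that order.

\section{Discussion}

The multiplier of \citet{cui} determines the statistical cost of CDP as well as the form of the optimal rule. It enters linearly under high-probability parity. Under average parity it enters through the power $q/(\gamma+q)$, because a smaller bandwidth saves tolerance at the price of noisier decisions.

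Three questions remain open. First, (C3) excludes groups in which everyone or no one is treated, and we have not determined sharp rates for such groups or for other margin exponents. Second, the high-probability threshold is located only up to constants. Third, our rules are randomized, use $S$ at decision time and choose between two treatments. Rules without access to $S$, or with more treatments, would need a different calibration step.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{t1}}

The function $\Gamma_l(\cdot,0)$ is non-increasing and right-continuous. It equals $B$ for $a<-\epsilon$ and $-B$ for $a\ge1$. Thus $a_l\in[-\epsilon,1]$ and
\[
\Gamma_l(a_l,0)\le0\le\Gamma_l(a_l-,0)=\Gamma_l(a_l,1).
\]
Continuity in $\theta$ gives $\theta_l$. Both $a_l$ and $\theta_l$ are generalized inverses of monotone functions and are measurable in $l$.

The definition of $Q_v$ gives
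\begin{equation}\label{quant}
P_v\{\tau>Q_v^\theta(y)\}\le y\quad(y\ge0),\qquad P_v\{\tau\ge Q_v^\theta(y)\}\ge y\quad(y\le1).
\end{equation}
If $t_v>0$, then $t_v=Q_v^{\theta_l}(a_l+\epsilon)$ and $a_l+\epsilon\in[0,1]$. If $t_v<0$, then $t_v=Q_v^{\theta_l}(a_l)$ and $a_l\in[0,1]$. If $t_v=0$, then $Q_v^{\theta_l}(a_l+\epsilon)\le0\le Q_v^{\theta_l}(a_l)$, so $P_v(\tau>0)\le a_l+\epsilon$ and $P_v(\tau\ge0)\ge a_l$. In all three cases \eqref{quant} yields
\begin{equation}\label{between}
P_v(\tau>t_v)\le r_v^*\le P_v(\tau\ge t_v),\qquad r_v^*\in[a_l,a_l+\epsilon].
\end{equation}
Randomizing on $\{\tau=t_v\}$ with a suitable constant probability now gives $\D^*$.

Finally, $\tau(\D^*-\D)=|g|\,|\D^*-\D|+t_v(\D^*-\D)$. Moreover,
\[
\int t_vr_v^*\,d\mu=\epsilon\,\Omega(l),\qquad \int t_vr_v(\D)\,d\mu=\Omega(l)\iint G_{s,s',l}(\D)\,d\nu_+\,d\nu_- .
\]
This proves \eqref{id}, and both of its terms are nonnegative under $\epsilon$-CDP. \qed

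\section{Properties of the Blocks}

Fix $v$, $h$ and $\wh\tau$, and assume (C1) and (C2). Write $b=b(h)$ and $m=Nh^q$. The \emph{design} of a fold is its collection of $V_i$'s. Let $F_v^\circ$ and $Q_v^\circ$ be the distribution function and upper quantile function of $\wh\tau$ under $P_v$. Put $\xi_v=\sup_t|\wh F_v(t)-F_v^\circ(t)|$, with $\wh F_v$ computed by \eqref{cdf} from the fold in question.

\begin{lemma}\label{l1}
(a) For each block and each Borel set $\mathcal X_0$, $|\sum_iw_{ji}P_{V_{ji}}(\mathcal X_0)-P_v(\mathcal X_0)|\le b$.

(b) $E(k+1)^{-j}\le Cm^{-j}$ for $j=1,2$, and $P(k<cm)\le C\exp(-cm)$.

(c) Given the design, for each $y>0$, $\xi_v\le b+C\{(1+y)/(k+1)\}^{1/2}$ with probability at least $1-\exp(-y)$.
\end{lemma}

\begin{proof}
(a) The weights reproduce the polynomial provided by (C2) at $u$. The remainder is zero at $u$ and at most $Mh^\gamma$ at each node.

(b) The number $k$ is the minimum of $D$ binomial counts, each with mean at least $cm$. A binomial variable $Y$ satisfies $E(Y+1)^{-1}\le1/EY$ and $E(Y+1)^{-2}\le2/(EY)^2$. Sum these bounds, and Chernoff's bound, over the $D$ counts.

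(c) The case $k=0$ is trivial. Otherwise, the bias of \eqref{cdf} is at most $b$ by (a), and the squares of its coefficients sum to at most $W^2/k$. Symmetrize, sort the scores, and apply Doob's $L^2$ inequality to the Rademacher partial sums. This bounds the expected supremum of the centered process by $4W/\sqrt k$. The bounded differences inequality gives the tail bound.
\end{proof}

Define the population rank
\[
U=U(x,\zeta)=P_v\{\wh\tau>\wh\tau(x,v)\}+\zeta P_v\{\wh\tau=\wh\tau(x,v)\}.
\]
If $X\sim P_v$, then $U$ is uniform and $\wh\tau=Q_v^\circ(U)$ almost surely \citep{rusch}. From now on, $E_v$ also averages over $\zeta$.

Run Step 4 with a fixed target rate $r$. Let $\bar p(x,\zeta)$ be the probability of treatment given $(x,\zeta)$ and the design of fold 3. Let $\wh p(x,\zeta)$ be the same probability given all of fold 3.

\begin{lemma}\label{l2}
We have $|E_v\bar p-r|\le b$. With $\eta=b+(k+1)^{-1/2}$, almost surely
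\begin{equation}\label{loc}
|\bar p-I(U\le r)|\le C\exp\{-c(U-r)^2/\eta^2\}.
\end{equation}
Inequality \eqref{loc} also holds for $\wh p$, with $\eta=\xi_v+(k+1)^{-1/2}$.
\end{lemma}

\begin{proof}
If $k=0$, then $\bar p=\wh p=r$ and all claims are immediate. Let $k\ge1$ and put
\[
\phi(y)=P[{\rm Bin}\{k,\psi(y)\}+\zeta'\le c_k(r)].
\]
This function is non-increasing, takes values in $[0,1]$, and satisfies $\int_0^1\phi=r$.

Given $(x,\zeta)$ and the design, the coins are independent because the blocks are disjoint. Since $\psi$ is affine on $[-W,W]$, their success probabilities are $\psi(EY_j)$. Lemma \ref{l1}(a) gives $|EY_j-U|\le b$. By stochastic ordering,
\[
\phi(U+b)\le\bar p\le\phi(U-b).
\]
Shifting the argument of $\phi$ by $b$ changes its integral over $[0,1]$ by at most $b$. This proves the first claim.

Define $y_0\in\mathbb R$ by $k\{1/2+y_0/(4W)\}=c_k(r)$. Consider independent coins with mean success probability $\psi(y)$, where $|y|\le W$. Hoeffding's inequality and $0\le\zeta'\le1$ give
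\begin{equation}\label{hoef}
|P(\text{treat})-I(y\le y_0)|\le C\exp\{-ck(y-y_0)^2\}.
\end{equation}
Let $y_1$ be the point of $[0,1]$ nearest to $y_0$. Applying \eqref{hoef} to $\phi$ and integrating over $[0,1]$ gives $|r-y_1|\le Ck^{-1/2}$.

For $\bar p$, inequality \eqref{hoef} applies with $y=k^{-1}\sum_jEY_j$, which is within $b$ of $U$. For $\wh p$, it applies with $y=k^{-1}\sum_jY_j$, which is within $\xi_v$ of $U$. Suppose that $0<U<1$ and $|U-r|>2(|y-U|+|r-y_1|)$. Then $y-y_0$ has the sign of $U-r$ and at least half its magnitude, and \eqref{loc} follows. Otherwise $|U-r|\le C\eta$, and \eqref{loc} holds after enlarging $C$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

If the procedure treats nobody, the claim follows from $\Reg_l\le B$. Otherwise, fix $l$ and condition on folds 1 and 2. In this section $\xi_v$ refers to fold 2, so $E\xi_v^2\le C\rho_n^2$ by Lemma \ref{l1}. The modification in Step 2 does not increase the distance to $F_v^\circ$. Hence
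\begin{equation}\label{sand}
Q_v^\circ(y+\xi_v)\le\wh Q_v(y)\le Q_v^\circ(y-\xi_v)\qquad(y\in\mathbb R).
\end{equation}
Let $\D^\circ$ be the rule that treats when $U\le\wh r_v$. Its rates are $\wh r_v$, so it satisfies $\epsilon$-CDP. Put $\Lambda_v=\Lambda_v(\D^\circ)$ and $z_v=\Lambda_v^{1/2}+\Delta_v^{1/2}$. Let $\mathcal I_v$ be the closed interval between $r_v^*$ and $\wh r_v$.

\begin{lemma}\label{l3}
Under (C3), $|Q_v^\circ(y)-t_v|\le C\{{\rm dist}(y,\mathcal I_v)+z_v\}$ for all $y\in\mathbb R$.
\end{lemma}

\begin{proof}
Take any $x>{\rm dist}(y,\mathcal I_v)$ and put $w=C'(x+z_v)$. If $w>c_0$, then $|Q_v^\circ(y)-t_v|\le2B\le Cw$. Suppose that $w\le c_0$.

On the event $\{\wh\tau-t_v>w,\ g\le w/2\}$ we have $e>w/2$ and $e\ge|g|$. This event therefore has probability at most $2\Delta_v/w$. Since $\D^*=1$ on $\{g>0\}$, both $r_v^*$ and $\wh r_v$ are at least $P_v(g>w/4)-4\Lambda_v/w$. Applying (C3) to $(w/4,w/2]$ gives
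\[
P_v(\wh\tau>t_v+w)\le\min\mathcal I_v-\frac{c_0w}4+\frac{4\Lambda_v+2\Delta_v}{w}<\min\mathcal I_v-x<y,
\]
provided that $c_0C'/4>1+4/C'$. Thus $Q_v^\circ(y)\le t_v+w$.

The same argument with the signs reversed gives $P_v(\wh\tau<t_v-w)<1-\max\mathcal I_v-x<1-y$, so $Q_v^\circ(y)\ge t_v-w$. Now let $x$ decrease to ${\rm dist}(y,\mathcal I_v)$.
\end{proof}

\noindent\emph{The estimated rates.} The largest value of $E_v(\wh\tau\D)$ at rate $r$ is $\int_0^rQ_v^\circ$, and $\D^\circ$ attains it at $r=\wh r_v$. Theorem \ref{t1}, applied to the estimated distributions, gives $\int\int_{\wh r_v}^{r_v^*}\wh Q_v(y)\,dy\,d\mu\le0$. Together with \eqref{sand}, these facts imply
\begin{align}
\int E_v\{\wh\tau(\D^*-\D^\circ)\}\,d\mu&\le\int\!\!\int_{\wh r_v}^{r_v^*}(Q_v^\circ-\wh Q_v)(y)\,dy\,d\mu\notag\\
&\le\int\xi_v\{Q_v^\circ(\min\mathcal I_v-\xi_v)-Q_v^\circ(\max\mathcal I_v+\xi_v)\}\,d\mu .\label{osc}
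\end{align}
For the second line, note that $\int_a^{a'}\{Q(y)-Q(y+\xi)\}dy=\int_a^{a+\xi}Q-\int_{a'}^{a'+\xi}Q$, and similarly for a shift to the left. By Lemma \ref{l3}, \eqref{osc} is at most $C\int\xi_v(\xi_v+z_v)\,d\mu$.

Splitting according to whether $|g|>2e$ gives $E_v\{(\tau-\wh\tau)(\D^*-\D^\circ)\}\le\Lambda_v/2+\Delta_v$. Adding the two bounds and using $C\xi_v\Lambda_v^{1/2}\le\Lambda_v/4+C^2\xi_v^2$, we obtain
\[
\Reg_l(\D^\circ)\le\frac34\int\Lambda_v\,d\mu+C\mathcal E,\qquad\text{where }\mathcal E=\int(\Delta_v+\xi_v^2)\,d\mu .
\]
Since $\int\Lambda_v\,d\mu\le\Reg_l(\D^\circ)$ by \eqref{id}, the first term can be absorbed on the left.

Next, \eqref{between} for the estimated distributions shows that $\wh Q_v(\wh r_v)\le\wh t_v\le\wh Q_v(\wh r_v-)$. By \eqref{sand} and Lemma \ref{l3}, $|\wh t_v-t_v|\le C(\xi_v+z_v)$. Altogether,
\begin{equation}\label{stepA}
\Reg_l(\D^\circ)+\int z_v^2\,d\mu+\{\wh\Omega(l)-\Omega(l)\}^2\le C\mathcal E .
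\end{equation}

\noindent\emph{The estimated ranks.} Condition also on the design of fold 3, and apply Lemma \ref{l2} with $r=\wt r_v$. Since $|\wt r_v-\wh r_v|\le\lambda$, we have $|E_v\bar p-\wh r_v|\le\lambda+b$. For the same reason, with $\eta_v=\lambda+b+(k+1)^{-1/2}$,
\[
H:=|\bar p-I(U\le\wh r_v)|\le C\exp\{-c(U-\wh r_v)^2/\eta_v^2\}.
\]
Pointwise, $|g|\le2|\wh\tau-t_v|+2e\,I(|g|\le2e)$. Also $|\wh\tau-t_v|\le C(|U-\wh r_v|+z_v)$ by Lemma \ref{l3}. Therefore
\[
E_v[\tau\{I(U\le\wh r_v)-\bar p\}]\le|t_v|(\lambda+b)+E_v(|g|H)\le|t_v|(\lambda+b)+2\Delta_v+C\eta_v(\eta_v+z_v).
\]
Integrate over $s$ and the design. By \eqref{stepA} and Lemma \ref{l1}(b),
\begin{equation}\label{stepB}
E\{\Reg_l(\wh\D)\mid\text{folds 1, 2}\}\le C\big\{\mathcal E+\Omega(l)(\lambda+b)+(\lambda+b)^2+(Nh^q)^{-1}\big\}.
\end{equation}
Taking expectations proves the claim for Version B, and for Version A when $q=0$.

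\medskip
\noindent\emph{The estimated bandwidth.} Let $q\ge1$. Write $\Psi(\omega,h)=\omega h^\gamma+h^{2\gamma}+(Nh^q)^{-1}$, and note that $\Psi(\omega,h)\le2\Psi(\omega',h)+(\omega-\omega')^2$. We use this twice. For the selected $h$ and any admissible $h'$,
\[
\Psi(\Omega,h)\le2\Psi(\wh\Omega,h')+(\wh\Omega-\Omega)^2\le4\Psi(\Omega,h')+3(\wh\Omega-\Omega)^2 .
\]
Take $h'$ to be the largest reciprocal of an integer not exceeding
\[
\min\big\{N^{-1/(2\gamma+q)},\ (\Omega N)^{-1/(\gamma+q)},\ (\epsilon/(2WM))^{1/\gamma}\big\}.
\]
Then $\Psi(\Omega,h')\le C\{\rho_n^2+\Omega^{q/(\gamma+q)}N^{-\gamma/(\gamma+q)}+N^{-1}\epsilon^{-q/\gamma}\}$. The claim follows from \eqref{stepA}, \eqref{stepB} and $\Reg_l\le B$.

Finally, let $q=0$ and drop (C3). Expression \eqref{osc} is at most $2B\int\xi_v\,d\mu$, so $\Reg_l(\D^\circ)\le\int(E_ve+2B\xi_v)\,d\mu$. Step 4 loses at most $B\,E_vH\le C(k+1)^{-1/2}$ at each $v$. Lemma \ref{l1} completes the proof. \qed

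\section{Proof of Theorem \ref{t3}}

The rule that treats nobody is fair. In the other cases, condition on folds 1 and 2, which determine $\wh\tau$, $h$, $\lambda$ and $\wt r_v$. By Lemma \ref{l2}, the conditional mean of $r_v(\wh\D)$ is within $b(h)$ of $\wt r_v$. The conditional mean of $G_{s,s',l}(\wh\D)$ is thus at most $\epsilon-\lambda+2b(h)$ in absolute value. For Version A this equals $\epsilon$.

Integrating \eqref{loc} for $\wh p$ gives $|r_v(\wh\D)-\wt r_v|\le C\{\xi_v+(k+1)^{-1/2}\}$, where $\xi_v$ now refers to fold 3. By Lemma \ref{l1}(b) and (c), with probability at least $1-\alpha$,
\begin{equation}\label{dev}
|r_v(\wh\D)-\wt r_v|\le C\Big\{b(h)+\sqrt{\log(1/\alpha)/(Nh^q)}\Big\}.
\end{equation}
(The bound is trivial when $Nh^q\le C\log(1/\alpha)$.) Applying \eqref{dev} at two points proves the displayed claim.

For Version B there are at most $n^{1+q\lceil1/\gamma\rceil}$ pairs of representatives, these being the categories when $q=0$. By a union bound, with probability at least $1-1/n$ the left side of \eqref{dev} is at most $C\kappa_n$ at all of them.

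A bounded member of $\mathcal H^\gamma(M)$ is H\"older continuous with exponent $\min(\gamma,1)$, because its approximating polynomials are uniformly bounded and hence uniformly Lipschitz. By (C2), replacing $v$ with its representative therefore changes $P_v$ by at most $C/n$ in total variation. All disparities are thus at most $\epsilon-C_1\kappa_n+C\kappa_n$, with $C$ independent of $C_1$. Take $C_1\ge C$. \qed

\section{Proof of Theorem \ref{t4}(a)}

We construct $\wh\tau$ from fold 1. For each category and treatment, form blocks as in Section 4 in the $d$ variables $(x,u)$, with degree less than $\beta$ and side $h\asymp N^{-1/(2\beta+d)}$. Let $\wh m_a=k^{-1}\sum_{j,i}w_{ji}R_{ji}$, or zero if $k=0$. Given the $(Z_i,A_i)$ and $k\ge1$, the bias is at most $Ch^\beta$ and the fourth central moment is at most $Ck^{-2}$. As in Lemma \ref{l1}(b), $E(k+1)^{-2}\le C(Nh^d)^{-2}$. Hence $E|\wh m_a(z)-m_a(z)|^4\le CN^{-4\beta/(2\beta+d)}$ for all $z$.

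In each category and each cube of side $h_0$, estimate $f$ by its empirical orthogonal projection onto the polynomials of degree less than $\gamma$. The bias is at most $Ch_0^\gamma$. The estimator is an average of terms that are bounded by $CJKh_0^{-q}$ and are nonzero with probability at most $Bh_0^q/(JK)$. Since $Nh_0^q\ge c$, its fourth central moment is at most $C(Nh_0^q)^{-2}\le C\rho_n^4$. Truncate it to $[c_0,B]$ and normalize over $s$ to obtain $\wh\pi$.

Let $\wh\tau$ be $\wh\pi(\wh m_1-\wh m_{-1})$ truncated to $[-B,B]$. Minkowski's inequality gives $\sup_zE\,e(z)^4\le C\varrho^4$, where $\varrho=N^{-\beta/(2\beta+d)}+\rho_n$. At each $z$, therefore,
\[
E\{e\,I(|g|\le2e)\}\le C\min\{\varrho,\ \varrho^4/|g|^3\}.
\]
As in \citet{audibert}, we sum over the set $\{|g|\le\varrho\}$ and the shells $\{2^j\varrho<|g|\le2^{j+1}\varrho\}$. By (C4), $E\Delta_v\le C\varrho^2$. Theorem \ref{t2} now gives the bounds for Steps 1--4.

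It remains to account for Step 5. Up to an additive constant, $\mathcal V(\D)$ is the uniform average over $v$ of $f(v)E_v(\delta_R\D)$. Within a cube of Step 5, $f$ and $\delta_R$ vary by at most $C/n$, and so does $P_v$ in total variation. The value after Step 5 is therefore within $C/n$ of the average of this integrand, for the rule of Step 4, over the representatives. The representatives are uniform in their cubes, so this average is unbiased for the value before Step 5. Finally, $1/n\le\kappa_n^2$. \qed

\section{Proof of Theorem \ref{t4}(b)}

If $\Omega(l)=0$, then $\Reg_l\ge0$ by \eqref{id}. Fix $l$ with $\Omega=\Omega(l)>0$.

\medskip
\noindent\emph{Reduction to pairs.} For $s,s'$ with $t_{s,l}>0>t_{s',l}$, write
\[
G=G_{s,s',l}(\wh\D),\qquad T=E_{s,l}|\wh\D-\D^*|+E_{s',l}|\wh\D-\D^*|.
\]
Since $G_{s,s',l}(\D^*)=\epsilon$, we have $|\epsilon-G|\le T$. By (C4), $E_v|\D-\D^*|\le By+\Lambda_v(\D)/y$ for all $y>0$, so $(E_v|\D-\D^*|)^2\le4B\Lambda_v(\D)$. The densities of $\nu_\pm$ are at most $B$ by (C6). Thus \eqref{id} gives
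\begin{equation}\label{pair}
\Reg_l(\wh\D)\ge\iint\{cT^2+\Omega(\epsilon-G)\}\,d\nu_+\,d\nu_- .
\end{equation}
Call $s,s'$ \emph{separated} if their categories differ or their continuous parts are more than $h_*=1/(4B)$ apart in the maximum norm. If $q_S=0$, all pairs are separated. If $q_S\ge1$, the points not separated from $s$ have $\nu_-$-measure at most $2h_*B=1/2$. So separated pairs carry at least half the mass in \eqref{pair}. Fix one such pair.

\medskip
\noindent\emph{A local alternative.} Let $v_0=(s,l)$, with continuous part $u_0$, and put
\[
\Xi(x)=\D^*(x,v_0)-\int\D^*(x',v_0)\,dx'.
\]
By (C3) and (C5), the sets where $\D^*(\cdot,v_0)$ equals $1$ and $0$ each have Lebesgue measure at least $c_0^2/B$. Hence $\int\D^*(x,v_0)\Xi(x)\,dx\ge c_2>0$.

Let $\varphi$ be smooth, supported in $[-1,1]^q$, with $0\le\varphi\le1=\varphi(0)$. When $q=0$, take $\varphi=1$. For $0<h\le h_*$, define $P^h$ by adding
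\[
c_*h^\gamma\,\varphi\{(u-u_0)/h\}\,\Xi(x)
\]
to the density of $P_v$ for $v$ in the category of $v_0$. The law of $V$ and the law of $(A,R)$ given $Z$ are unchanged. For a small constant $c_*\le c_0/2$, the new densities are at least $c_0/2$, and (C6) ensures that $P^h\in\mathcal G$. For one observation, the chi-square divergence in either direction is at most $Ch^{2\gamma+q}/(JK)$. For the whole sample, therefore,
\begin{equation}\label{chi}
1+\chi^2\le\exp(CNh^{2\gamma+q}).
\end{equation}

Let $G^h$ be the disparity of $\wh\D$ at $(s,s',l)$ computed under $P^h$. By separation $P_{s',l}$ is unchanged, so $G^h=G+c_*h^\gamma\int\wh\D(x,v_0)\Xi(x)\,dx$. Put $\vartheta=c_2c_*h^\gamma/2$ and $T_0=c_0c_2/2$. Since $\int|\wh\D-\D^*|(x,v_0)\,dx\le T/c_0$, we obtain
\begin{equation}\label{shift}
G^h\ge G+\vartheta(2-T/T_0),\qquad|G^h-G^h_*|\le2T,
\end{equation}
where the constant $G^h_*$ is the disparity of $\D^*$ under $P^h$.

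\medskip
\noindent\emph{Fairness on average.} We use a change-of-expectation argument, as in the bias--variance bounds of \citet{derumigny}. Let $\bar T=(E_PT^2)^{1/2}$ and $\sigma=E_P(\epsilon-G)$. For every pair, $0\le\sigma\le\min(2\epsilon,\bar T)$, so the expected integrand in \eqref{pair} is nonnegative.

Suppose that $Nh^{2\gamma+q}\le1$. Then $\chi\le C\vartheta(Nh^q)^{1/2}$ by \eqref{chi}. Fairness under $P^h$, the Cauchy--Schwarz inequality and \eqref{shift} give
\[
\epsilon\ge E_{P^h}G^h\ge E_PG^h-2\chi\bar T\ge\epsilon-\sigma+\vartheta(2-\bar T/T_0)-C\vartheta(Nh^q)^{1/2}\bar T .
\]
It follows that
\begin{equation}\label{alt}
\text{either}\quad\sigma\ge\vartheta/2\quad\text{or}\quad\bar T^2\ge c\min\{1,(Nh^q)^{-1}\}.
\end{equation}
In the first case, $c\bar T^2+\Omega\sigma\ge c'(h^{2\gamma}+\Omega h^\gamma)$.

Take $h=h_1:=h_*\min\{N^{-1/(2\gamma+q)},(\Omega N)^{-1/(\gamma+q)}\}$. Both $h_1^{2\gamma}+\Omega h_1^\gamma$ and $(Nh_1^q)^{-1}$ have the order of the sum of the first two terms of $\av(\Omega)$, and this sum is bounded. So the expected integrand is at least a constant times this sum.

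If $q=0$, or if $\vartheta\le4\epsilon$ at $h_1$, the third term of $\av$ is at most $C(Nh_1^q)^{-1}$ and is already covered. Otherwise, apply \eqref{alt} to any $h\le h_1$ with $\vartheta>4\epsilon$. The first alternative is then impossible. Letting $\vartheta$ decrease to $4\epsilon$ gives $\bar T^2\ge c\min\{1,N^{-1}\epsilon^{-q/\gamma}\}$, including when $\epsilon=0$. By \eqref{pair}, $E_P\Reg_l(\wh\D)\ge c\,\av(\Omega)$.

\medskip
\noindent\emph{Fairness with high probability.} Take $h=c_3(\log n/N)^{1/(2\gamma+q)}$, with $c_3\le h_*$ so small that $1+\chi^2\le\sqrt n$. Then $\vartheta=c_4\kappa_n$ for a constant $c_4>0$. On the event $\mathcal A=\{T\le T_0,\ \epsilon-G<\vartheta\}$, inequality \eqref{shift} gives $G^h>\epsilon$. Hence $P^h(\mathcal A)\le1/n$, and by Cauchy--Schwarz
\[
P(\mathcal A)\le\{(1+\chi^2)P^h(\mathcal A)\}^{1/2}\le n^{-1/4}\le1/2.
\]
Outside $\mathcal A$, either $T>T_0$ or $T\ge\epsilon-G\ge\vartheta$. Therefore $E_P\{cT^2+\Omega(\epsilon-G)_+\}\ge c'\hp(\Omega)$ for separated pairs. For all pairs, fairness under $P$ gives $E_P(\epsilon-G)_-\le1/n$. Thus
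\[
E_P\Reg_l(\wh\D)\ge c\,\hp(\Omega)-\Omega/n .
\]
Since $\kappa_n\ge n^{-1/2}$, the last term is absorbed for $n\ge n_0$.

If $\epsilon\le c_1\kappa_n$ with $c_1=c_4/3$, then $\epsilon-G\le2\epsilon<\vartheta$ with $P$-probability at least $1-1/n$. So $P(T>T_0)\ge1/2-1/n$, and $E_P\Reg_l(\wh\D)\ge c$. Integrating each of these bounds over $L$ completes the proof. \qed

\section{Proof of Theorem \ref{t5}}

The upper bounds follow from Theorems \ref{t3} and \ref{t4}(a) and from $\Reg\le B$. For the lower bounds, let $X$, $V$ and $A$ be independent and uniform. Let $R$ be $A\tau(Z)/2$ plus independent standard normal noise, so that $\pi=1$ and $\delta_R=\tau$. We use two choices of $\tau$.

\medskip
\noindent\emph{The cost of parity.} Choose $w_0:\mathcal S\to[-1,1]$ with a symmetric law under $\mu$, taking each of the values $\pm1$ with probability at least $1/4$. If $q_S\ge1$, use a fixed smooth function of one continuous coordinate. Otherwise assign $\pm1$ to $\lfloor J/2\rfloor$ categories each, and $0$ to any remaining category. Put $w=(\epsilon/2+\varpi)w_0$ and $\tau=x_1-1/2+w(s)$.

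Then $Q_v(y)=1/2-y+w(s)$ on $[0,1)$. By symmetry, $\Gamma_l(\cdot,0)$ vanishes at $(1-\epsilon)/2$, and it is continuous and strictly decreasing near that point. Hence
\[
a_l=(1-\epsilon)/2,\qquad t_v={\rm sign}(w)(|w|-\epsilon/2)_+,\qquad \varpi/4\le\Omega(l)\le\varpi .
\]
Moreover, $|t_v|\le\varpi$ and $g=x_1-(1-r_v^*)$ with $r_v^*\in[1/4,3/4]$. Conditions (C1)--(C6) hold, and Theorem \ref{t4}(b) gives all the claimed lower bounds except $N^{-2\beta/(2\beta+d)}$.

\medskip
\noindent\emph{The cost of estimating the effect.} We use Assouad's argument, with perturbations that leave all optimal treatment rates unchanged. Let $h=N^{-1/(2\beta+d)}/8$. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. In each category, choose at least $ch^{-(d-1)}$ centers $y_j$ on the hyperplane $x_1=1/4$, so that the cubes $y_j+[-h,h]^d$ lie in $[0,1]^d$ and have disjoint interiors. Give every center in every category its own sign $\sigma_j$. For $x_1\le1/2$, define
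\[
\tau_\sigma=\cos(2\pi x_1)+c_5h^\beta\sum_j\sigma_j\,\varphi\big[\{(x,u)-y_j\}/h\big],
\]
where the sum is over the centers of the category. Extend $\tau_\sigma$ by requiring that it change sign when $x_1$ increases by $1/2$.

For small $c_5$, the perturbation has H\"older constant at most one and, because $\beta\ge1$, derivative in $x_1$ at most one in absolute value. On the strips $|x_1-1/4|\le1/8$ and $|x_1-3/4|\le1/8$ we then have $3\le|\partial\tau_\sigma/\partial x_1|\le8$. Elsewhere $|\tau_\sigma|>1/2$. Under every $P_v$, the law of $\tau_\sigma$ is thus symmetric, with a density bounded above and below near zero. It follows that $a_l=1/2-\epsilon$ and $t_v=0$. So the distribution lies in $\mathcal P(\varpi)$, and $\Reg(\D)=E\{|\tau_\sigma|\,|\D-I(\tau_\sigma>0)|\}$.

Consider the slab of $y_j+[-h/2,h/2]^d$ on which $|x_1-1/4|\le c_5h^\beta/(4\pi)$. There $\sigma_j\tau_\sigma\ge c_5h^\beta/2$. The slabs of all categories have total probability at least $ch^\beta$.

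Changing one sign gives a Kullback--Leibler divergence between samples of at most $Cc_5^2Nh^{2\beta+d}\le1/2$. By Pinsker's inequality, at each point of the corresponding slab the two expected decision errors sum to at least $1/2$. Averaging over $\sigma$ shows that every procedure has maximal regret at least $ch^{2\beta}\asymp N^{-2\beta/(2\beta+d)}$. \qed

\end{document}
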